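# Shared Multipliers in Chance-constrained LQG Formation Games of Identical Robots: Monotone or Arbitrary Response

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which matrices can describe the response of a feedback Nash equilibrium to shared constraint multipliers. We answer this for $N$ identical linear robots with quadratic goal and neighborhood-error costs on a connected graph, with chance constraints reformulated as linear constraints on the mean. For collision constraints on the complete graph with equal weights, the possible matrices are exactly those whose numerical range lies in a sector of half-angle less than $\arcsin(1/N)$. Feasibility then implies a unique shared-multiplier equilibrium, and dual ascent converges geometrically below a sharp step-size bound. For collision constraints on any other connected graph, and for box constraints on any connected graph, every real square matrix occurs for some time-varying robot model. In these two cases, deciding whether a shared-multiplier equilibrium exists is NP-complete.

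## I. Introduction

Robots that share a workspace must keep their distance and stay in their lanes while pursuing their own goals. A simple way to coordinate them is to charge all robots the same price for each constraint, and to raise the price while the constraint is violated. This presumes that higher prices push the team toward safety. Under feedback, however, each robot also anticipates how the others will react to its moves. We determine when the presumption holds for formation games.

Ren, Salizzoni, Gürsoy and Kamgarpour [1] proposed this dual ascent scheme for chance-constrained linear quadratic Gaussian (LQG) games. They showed that the equilibrium constraint values are affine in the shared multiplier. Their convergence proof treats this map as the gradient of a concave function, which requires a symmetric semidefinite matrix. Ren and Kamgarpour [2, Remark 1] later observed that the matrix is in general neither symmetric nor definite. The associated complementarity problem was nevertheless solvable in their experiments, and they left conditions for existence and uniqueness open. Efficient methods for constrained quadratic games are available when monotonicity is assumed [3].

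For unconstrained games on graphs, neighborhood-error costs are standard [4]. Feedback equilibria have been derived on complete graphs [5] and, by spectral methods, on vertex-transitive graphs [6], [7]. Kalman's return-difference identity [8] has been extended to games in order to recognize Nash policies [9]. We use both ideas, but these works do not study the response to constraint multipliers.

Our aim is to find all the matrices that can occur, as Debreu [10] did for excess demand functions. For identical robots with neighborhood-error costs, our contributions are the following.

- We characterize the response matrices on every connected graph. They form an explicit cone of monotone matrices for collision constraints on the equally weighted complete graph. For collision constraints on other graphs, and for box constraints, they are arbitrary.
- In the monotone case, we prove existence, uniqueness and geometric convergence of dual ascent from feasibility alone. The step-size constant is sharp and does not depend on the dynamics or the horizon.
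- In the other cases, we prove that existence of a shared-multiplier equilibrium is NP-complete. We also give a two-robot example in which dual ascent diverges for every step size.

*Notations:* We write $e_i$ for a coordinate vector, $\mathbf 1$ for the all-ones vector, $z^*$ for the conjugate transpose, and $\|z\|_P^2=z^*Pz$. Stacked vectors are ordered by robot, and $z^i$ is the block of robot $i$. A congruence is a map $X\mapsto V^\top XV$ with $V$ real and possibly rectangular. We set $\Omega=\begin{bmatrix}0&1\\-1&0\end{bmatrix}$.

## II. Problem Formulation

We consider $N\ge2$ robots with the same dynamics

$$x^i_{t+1}=A_tx^i_t+B_tu^i_t+w^i_t,\qquad t=0,\dots,T-1. \tag{1}$$

The initial state is known. The noise is zero-mean Gaussian and independent over time. Each robot uses feedback from the joint state.

Let $\Gamma$ be the Laplacian of a connected undirected graph with positive edge weights. The graph is *uniform* if it is complete with equal weights. Robot $i$ has neighborhood error $y^i_t=\sum_j\Gamma_{ij}x^j_t$ and cost

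$$\mathcal J^i=\tfrac12\,\mathbb E\sum_{t=0}^{T-1}\Big(\|x^i_{t+1}-\hat x^i_{t+1}\|^2_{Q^0_{t+1}}+\|y^i_{t+1}-\hat y^i_{t+1}\|^2_{Q_{t+1}}+\|u^i_t\|^2_{R_t}\Big). \tag{2}$$

Here $Q^0_t,Q_t\succeq0$ and $R_t\succ0$. The targets $\hat x^i_t,\hat y^i_t$ may differ between robots. A *model* consists of the horizon, the dimensions, and the matrices in (1) and (2).

### A. Constraints and their response matrix

The reformulation in [1] replaces each chance constraint by inequalities of the form

$$\ell^\top\mathbb E\Big[\sum_ja_jx^j_t\Big]\le b, \tag{3}$$

where $b$ includes a margin for the noise. We call $a\in\mathbb R^N$ the *pattern*. A *collision constraint* has $a=e_i-e_j$. A *box constraint* has $a=e_i$, with $\ell$ a signed coordinate vector. We allow arbitrary thresholds $b$, and write $M$ constraints together as $g\le0$.

Given $\lambda\in\mathbb R^M$, let each robot minimize $\mathcal J^i+\lambda^\top g$. The model is *well posed* if the stacked first-order conditions are nonsingular at every step of the backward recursion. The recursion then gives a unique feedback Nash equilibrium $\gamma_\lambda$ [11, Ch. 6]. It is affine in the state, with gains independent of $\lambda$ and offsets affine in $\lambda$. Hence

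$$g(\gamma_\lambda)=-q-X\lambda. \tag{4}$$

We call $X$ the *response matrix*. It corresponds to $-\tilde L^\top$ in [1]. The targets, thresholds and initial state affect only $q$, and every $q$ is obtained by a choice of thresholds.

**Definition 1.** A policy $\gamma_\lambda$ is a *shared-multiplier equilibrium* if

$$\lambda\ge0,\qquad q+X\lambda\ge0,\qquad\lambda^\top(q+X\lambda)=0. \tag{5}$$

Such a policy is a feedback generalized Nash equilibrium of the game with constraints (3) [1].

**Definition 2.** A real square matrix $X$ has *angle at most* $\varphi\in[0,\pi/2)$ if, for every complex $z$, the number $z^*Xz$ is zero or has argument in $[-\varphi,\varphi]$.

In that case $S=(X+X^\top)/2\succeq0$, and the Hermitian matrix $\sqrt{-1}\,(X-S)$ lies between $\pm(\tan\varphi)S$. Therefore

$$X=S^{1/2}(I+\Theta)S^{1/2},\qquad\Theta^\top=-\Theta,\quad\|\Theta\|\le\tan\varphi. \tag{6}$$

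## III. Pricing the Shared Constraints

We first characterize the response matrices, and then draw the consequences for dual ascent.

### A. Characterizing the response matrices

We may assume $Q^0=0$. Indeed, let $(P^0,K^0)$ solve the single-robot regulator with weights $(Q^0,R)$. Completing squares and using $u^i_t+K^0_tx^i_t$ as the input gives a model with $Q^0=0$, dynamics matrix $A_t-B_tK^0_t$ and input weight $R_t+B_t^\top P^0_{t+1}B_t$. This preserves the states, well-posedness and $X$. When computing $X$, we also set the targets to zero.

Adding a price $\mu^\top u$ on the stacked inputs to every cost changes the mean equilibrium input by $-Z\mu$, for some matrix $Z$. We have $g=C\,\mathbb E[u]+\text{const}$ for some $C$, so

$$X=CZC^\top.$$

For a pattern $a\neq0$, put $Z_a=(a\otimes I)^\top Z(a\otimes I)$. Let $\mathcal X_a$ be the set of all matrices $V^\top Z_aV$, over all well-posed models on the given graph. We call a real matrix $X$ a *seed* if it is not symmetric and $v^\top Xv<0$ for some real $v$.

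**Lemma 1.** Every element of $\mathcal X_a$ is the response matrix of a well-posed model with constraints of pattern $a$ on coordinates of the terminal state. The set $\mathcal X_a$ is closed under congruences, direct sums and sums, and contains all symmetric positive semidefinite matrices. If it contains a seed, it contains every real square matrix.

Write $\Gamma=\sum_{k\ge0}\sigma_k\Pi_k$, with distinct eigenvalues $\sigma_k$, where $\sigma_0=0$ and $\Pi_0=\mathbf 1\mathbf 1^\top/N$. We call the graph *walk-regular* if each projector $\Pi_k$ has a constant diagonal $p_k$. For such graphs we allow, slightly more generally, state costs

$$\tfrac12\|(\mathcal G_tx_t)^i\|^2,\qquad\mathcal G_t=\sum_{k\ge1}\Pi_k\otimes G_{k,t}.$$

The cost (2) has $G_{k,t}=\sigma_kQ_t^{1/2}$. For $k,l\ge1$, start from $P_{kl,T}=G_{k,T}^\top G_{l,T}$ and define

$$\begin{aligned}
\bar P_{k,t+1}&=\textstyle\sum_{l\ge1}p_lP_{lk,t+1},\\
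K_{k,t}&=(R_t+B_t^\top\bar P_{k,t+1}B_t)^{-1}B_t^\top\bar P_{k,t+1}A_t,\qquad F_{k,t}=A_t-B_tK_{k,t},\\
P_{kl,t}&=G_{k,t}^\top G_{l,t}+K_{k,t}^\top R_tK_{l,t}+F_{k,t}^\top P_{kl,t+1}F_{l,t}.
\end{aligned} \tag{7}$$

Given a sequence $v$, let $\xi_0=0$ and $\xi_{t+1}=F_{k,t}\xi_t+B_tv_t$. Define

$$U_kv=(v_t-K_{k,t}\xi_t)_{t=0}^{T-1},\qquad H_kv=(G_{k,t}\xi_t)_{t=1}^{T},$$

and set $U_0=I$, $H_0=0$. With $R=\operatorname{diag}(R_t)$, put

$$\bar U=\sum_{k\ge0}p_kU_k,\qquad\bar H=\sum_{k\ge0}p_kH_k,\qquad E_k=\bar U^\top RU_k+\bar H^\top H_k.$$

The matrices $U_k$ and $\bar U$ are unit lower triangular, so they and $E_0$ are invertible.

**Lemma 2.** On a walk-regular graph, the game is well posed if the inverses in (7) exist. If every $E_k$ is also invertible, then

$$Z=\sum_{k\ge0}\Pi_k\otimes U_kE_k^{-1}U_k^\top.$$

**Lemma 3.** On every connected graph, some $\mathcal X_{e_i}$ contains a seed that comes from a model with $T=2$. On every connected graph that is not uniform, some $\mathcal X_{e_i-e_j}$ contains a seed.

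Lemmas 1 and 2 are proved in Appendix A, and Lemma 3 in Appendices B and C. We can now state the main result.

**Theorem 1.** Fix a connected graph on $N\ge2$ robots, and let the model (1), (2) vary.

(a) If the graph is uniform, every model is well posed. A matrix is the response matrix of collision constraints in some model if and only if it has angle at most $\varphi$ for some $\varphi<\arcsin(1/N)$.

(b) If the graph is not uniform, there is a pair of robots such that every real square matrix is the response matrix of a well-posed model with collision constraints on that pair only.

(c) There is a robot such that every real square matrix is the response matrix of a well-posed model with $T=2$ and box constraints on that robot only.

*Proof.* Parts (b) and (c) follow from Lemmas 1 and 3, since the construction in Lemma 1 does not lengthen the horizon of the seed.

For (a), there is one positive eigenvalue, and $p_1=h:=1-1/N$. We drop the index $k=1$. In (7) we have $\bar P_t=hP_t\succeq0$ by induction. So the model is well posed, and

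$$R_tK_t=hB_t^\top P_{t+1}F_t. \tag{8}$$

*Necessity.* Write $U=I-Y$, so that $\bar U=I-hY$ and $\bar H=hH$. Let $D=\operatorname{diag}(B_t^\top P_{t+1}B_t)$. For complex $v$, equations (7) and (8) give a return-difference identity:

$$\begin{aligned}
\|Hv\|^2+\|Yv\|_R^2&=\sum_{t=0}^{T-1}\big(\|\xi_{t+1}\|^2_{P_{t+1}}-\|F_t\xi_t\|^2_{P_{t+1}}\big)\\
&=\tfrac2h\operatorname{Re}(v^*RYv)+\|v\|_D^2.
\end{aligned} \tag{9}$$

Substituting (9) into $E=(I-hY)^\top R(I-Y)+hH^\top H$ yields

$$E=R+hD+\tfrac1NY^\top R. \tag{10}$$

Take $v\neq0$, and set $w=v-hYv$ and $\rho^2=\|v\|_R^2+h^2\|v\|_D^2$. Then (9) and (10) become

$$\|w\|_R^2=\rho^2-h^2\|Hv\|^2,\qquad h\,v^*Ev=\rho^2-\tfrac1Nw^*Rv.$$

If $Dv\ne0$, then $|w^*Rv|\le\rho\|v\|_R<\rho^2$. So $h\,v^*Ev$ lies in the open disc with center $\rho^2$ and radius $\rho^2/N$. If $Dv=0$, then $P_{t+1}B_tv_t=0$ for all $t$. So $v^*RYv=0$ by (8), and $v^*Ev=\|v\|_R^2$.

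In both cases $\operatorname{Re}(v^*Ev)>0$ and $|\arg v^*Ev|<\arcsin(1/N)$. Thus $E$ is invertible. By compactness of the unit sphere, it has angle at most some $\varphi<\arcsin(1/N)$.

Collision patterns are orthogonal to $\mathbf 1$, so $C(\Pi_0\otimes I)=0$. Lemma 2 then gives

$$X=\mathcal A\mathcal E^{-1}\mathcal A^\top,\qquad\mathcal A=C(I\otimes U),\quad\mathcal E=I\otimes E. \tag{11}$$

With $d=\mathcal E^{-1}\mathcal A^\top z$, we have $z^*Xz=\overline{d^*\mathcal Ed}$. Hence $X$ has angle at most $\varphi$.

*Sufficiency.* Fix $0<\varphi<\arcsin(1/N)$ and a collision pattern $a$. Choose $f\in(0,1)$ with $\arcsin(f/N)>\varphi$, and set $P=(f^{-2}-1)/h^2$. Consider scalar robots with

$$A_t=f(1+hP),\qquad B_t=R_t=1,\qquad\sigma_1^2Q_T=P,\qquad Q_t=0\ \ (t<T).$$

Then (7) is stationary, with $P_t=P$, $F_t=f$ and $K_t=hPf$. So $Y_{ts}=hPf^{t-s}$ for $t>s$. For $v_t=\zeta^t$ with $|\zeta|=1$, equation (10) gives

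$$\lim_{T\to\infty}\frac hT\,v^*E^\top v=\frac1{f^2}\Big(1-\frac fN\cdot\frac{f\zeta-1}{\zeta-f}\Big).$$

The last fraction takes every value on the unit circle. Hence $\arg v^*E^\top v>\varphi$ for some $T$ and $v$.

The matrix $E^\top$ is congruent to $Z_a=2UE^{-1}U^\top$, so it belongs to $\mathcal X_a$. Restrict it to the plane spanned by $\operatorname{Re}v$ and $\operatorname{Im}v$, and normalize the symmetric part. This gives $I+\tau\Omega\in\mathcal X_a$ with $|\tau|>\tan\varphi$. Swapping coordinates and taking convex combinations gives $I+\tau'\Omega\in\mathcal X_a$ whenever $|\tau'|\le\tan\varphi$.

Every $I+\Theta$ in (6) is orthogonally similar to a direct sum of such blocks and ones. Lemma 1 completes the proof. ∎

### B. Dual ascent and its limits

The iteration of [1] is

$$\lambda_{(l+1)}=\max\big(0,\ \lambda_{(l)}+\eta\,g(\gamma_{\lambda_{(l)}})\big),\qquad\lambda_{(1)}\ge0. \tag{12}$$

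**Theorem 2.** Suppose that the graph is uniform, that all constraints are collision constraints, and that some joint policy satisfies them. Then there is exactly one shared-multiplier equilibrium policy. If $\eta>0$ and

$$\eta\,\big\|\tfrac12(X+X^\top)\big\|<2(1-N^{-2}),$$

then $\lambda_{(l)}$ converges geometrically to a solution of (5), and $\gamma_{\lambda_{(l)}}$ converges geometrically to that policy. For each $N$, the constant $2(1-N^{-2})$ cannot be increased.

*Proof.* We use (11) and write the mean input as its value under $\gamma_0$ plus $(I\otimes U)d$. The constraints become $\mathcal Ad\le q$, a nonempty polyhedron. The policy $\gamma_\lambda$ corresponds to $\mathcal Ed+\mathcal A^\top\lambda=0$.

Thus (5) is the Karush–Kuhn–Tucker system of the variational inequality for $d\mapsto\mathcal Ed$ on this polyhedron. The map is strongly monotone, so there is a unique solution $d$. Multipliers exist because the constraints are linear [12, Chs. 1–2]. Since the gains are fixed, $d$ determines the policy.

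For convergence we use the standard cocoercivity argument [12, Ch. 12]. Let $S=(X+X^\top)/2$, and choose $\vartheta\in(0,1)$ with $\eta\|S\|\le2\vartheta(1-N^{-2})$. Theorem 1(a) and (6) give, for every real $e$,

$$\|\eta Xe\|^2\le\frac{\eta^2\|S\|}{1-N^{-2}}\,e^\top Xe\le2\vartheta\eta\,e^\top Xe.$$

Let $\lambda^\star$ solve (5), and let $\lambda^+$ be the successor of $\lambda$. Put $e=\lambda-\lambda^\star$ and $\delta=\lambda-\lambda^+$. Projection is firmly nonexpansive, so

$$\begin{aligned}
\|\lambda^+-\lambda^\star\|^2&\le\|e-\eta Xe\|^2-\|\delta-\eta Xe\|^2\\
&\le\|e\|^2-(\vartheta^{-1}-1)\|\eta Xe\|^2-\|\delta-\eta Xe\|^2\\
&\le\|e\|^2-(1-\vartheta)\|\delta\|^2.
\end{aligned} \tag{13}$$

In particular, $\delta\to0$ along the iterates. The map $\lambda\mapsto\delta$ is piecewise affine, and its zeros form the solution set $\mathcal M$ of (5). Robinson's error bound [13] gives a constant $c$ with $\operatorname{dist}(\lambda,\mathcal M)\le c\|\delta\|$ whenever $\|\delta\|$ is small. By (13), this distance decays geometrically.

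Inequality (13) also shows that all later iterates lie within $2\operatorname{dist}(\lambda_{(l)},\mathcal M)$ of $\lambda_{(l)}$. So the multipliers converge geometrically, and so do the policy offsets.

For sharpness, let $\eta>2(1-N^{-2})$. By Theorem 1(a), we can realize $X=I+\tau\Omega$ with $\eta>2/(1+\tau^2)$. Take $q=-X\mathbf 1$, so that $\mathbf 1$ is the unique solution of (5). Near $\mathbf 1$, each step multiplies the norm of the error by $\sqrt{(1-\eta)^2+\eta^2\tau^2}>1$. No other point is mapped to $\mathbf 1$, so the iteration converges from no other start. ∎

**Remark 1.** The step sizes $\eta<1/\|X\|$ of [1] satisfy the bound in Theorem 2, and no averaging is needed. Since $g(\gamma_{\lambda_{(l)}})\le(\lambda_{(l+1)}-\lambda_{(l)})/\eta$, the constraint violation also decays geometrically.

In the setting of Theorem 2, a linear feasibility program decides existence. The other two cases are much harder.

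**Theorem 3.** Fix a connected graph with rational weights. Consider well-posed games with rational data and strictly feasible constraints. Deciding whether a shared-multiplier equilibrium exists is NP-complete for box constraints with $T=2$. If the graph is not uniform, it is also NP-complete for collision constraints, at a fixed horizon that depends on the graph.

*Proof.* At a fixed horizon, $(X,q)$ is computable in polynomial time. Solvability of (5) for general rational $(X,q)$ is NP-complete [14], so our problem is in NP. For hardness, it suffices to realize a given pair $(X,q)$ in polynomial time.

Well-posedness and the seed property are open conditions. We may therefore fix a rational seed from a rational model. The proof of Lemma 1 writes $X-\|a\|^2I$ as a nonnegative rational combination of $O(M^2)$ rational congruences of this seed and of the scalar $\|a\|^2$.

A coefficient $r/s=rs/s^2$ is a sum of $O(1+\log rs)$ rational squares, by the binary expansion of $rs$. So the coefficients can be absorbed into rational congruences, and the resulting model has polynomial size.

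We add the remaining term $\|a\|^2I$ using $M$ further inputs that incur no state cost, one for each constrained coordinate. These inputs make the constraints strictly feasible. Finally, we take zero targets, $x_0=0$ and thresholds $q$. ∎

## IV. Case Study

### A. Two robots and one lane constraint

Consider two planar robots with positions $(p^i,z^i)$, joined by an edge of weight one and starting from $x_0=0$. Let $T=2$, $A_t=I$, $B_0=(16,1)^\top$ and $B_1=(1,-1)^\top$. The costs are

$$\mathcal J^i=\mathbb E\big[\tfrac12(u^i_0)^2+\tfrac12(u^i_1)^2+\tfrac14(p^1_2-p^2_2)^2\big].$$

We impose the lane constraint $\mathbb E[z^1_2]\le b$, with multiplier $\lambda$. Write $s=u^1_0-u^2_0$. At the last step, the mean equilibrium inputs are

$$u^1_1=\tfrac34\lambda-4s,\qquad u^2_1=\tfrac14\lambda+4s.$$

The first-step conditions are $u^1_0+48s+4\lambda=0$ and $u^2_0-48s-7\lambda=0$. Hence $s=-11\lambda/97$, and

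$$\mathbb E[z^1_2]=u^1_0-u^1_1=+\tfrac{93}{388}\,\lambda.$$

Raising the price moves robot 1 in the penalized direction. For $b<0$ the constraint is strictly feasible, yet (5) has no solution, and (12) diverges for every start and step size. For $b>0$ there are two solutions, $\lambda=0$ and $\lambda=388b/93$. The iterates and their averages diverge from any start above the second.

For the same robots, the collision constraint $\mathbb E[z^1_2-z^2_2]\le b$ has $X=295/97>0$, as Theorem 1(a) requires.

**Remark 2.** In this example, each robot's problem has no duality gap against an affine policy of the other, and (12) generates only affine policies. The convergence argument of [1] fails at a different point. Its gradient formula and concavity are established with the opponents' policies held fixed, but are then used with those policies varying with $\lambda$. When the robots' costs and dynamics are decoupled, as described for the experiments of [1], $X$ is symmetric positive semidefinite and this failure does not occur.

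### B. Limitations

The classification assumes identical robots and the cost (2), and it concerns the reformulated constraints (3). The negative results are worst-case statements. They use time-varying models whose dimension grows with $M$, and possibly long horizons on walk-regular graphs. They do not exclude equilibria with robot-specific multipliers. The rate in Theorem 2 depends on the instance.

## V. Conclusion

We determined the possible responses to shared multipliers in formation games of identical robots with neighborhood-error costs. For collision constraints on the uniform graph, the response is monotone with sharp angle $\arcsin(1/N)$. Feasibility then yields a unique shared-multiplier equilibrium, which dual ascent finds geometrically for suitable step sizes. Other connected graphs, or box constraints, allow every response matrix and make existence NP-complete. It remains open which graphs give a monotone response for a fixed robot type, such as the double integrator.

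## Appendix

### A. Proofs of Lemmas 1 and 2

*Proof of Lemma 1.* Split $V$ into time blocks $V_t$. Give each robot extra cost-free states with mean dynamics $z^i_{t+1}=z^i_t+V_t^\top u^i_t$. This changes neither the equilibrium nor well-posedness. Constraints of pattern $a$ on the coordinates of $z_T$ have $C=a^\top\otimes V^\top$, so their response matrix is $V^\top Z_aV$.

Closure under congruences is immediate. Running two models side by side, with idle steps to match their horizons, gives direct sums. A sum is a congruence of a direct sum. The one-step scalar model with $Q=0$ and $R=1$ has $Z_a=\|a\|^2$, which generates all symmetric positive semidefinite matrices.

A seed $X_0$ yields a negative scalar by congruence. So $\mathcal X_a$ contains all $\pm(e_r+e_s)(e_r+e_s)^\top$, and hence all symmetric matrices. It therefore contains the nonzero skew part of $X_0$. A suitably ordered $2\times2$ principal submatrix of this part is a positive multiple of $\Omega$. Congruences then give every $e_re_s^\top-e_se_r^\top$. Every square matrix is a nonnegative combination of the matrices listed. ∎

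*Proof of Lemma 2.* Suppose the Hessian of robot $i$'s value at time $t+1$ is

$$\sum_{k,l\ge1}\Pi_ke_ie_i^\top\Pi_l\otimes P_{kl,t+1},$$

as it is at time $T$. Since $e_i^\top\Pi_ke_i=p_k$, its $i$th block row equals that of $\sum_{k\ge1}\Pi_k\otimes\bar P_{k,t+1}$.

The stacked first-order conditions therefore split over the eigenspaces. Their matrix is $R_t$ for $k=0$, and $R_t+B_t^\top\bar P_{k,t+1}B_t$ otherwise. The joint gain is $\mathcal K_t=\sum_{k\ge1}\Pi_k\otimes K_{k,t}$. Substituting it gives a Hessian of the same form at time $t$, with coefficients (7).

Write the policies as $u_t=-\mathcal K_tx_t+v_t$. The covariances do not depend on $v$. Up to constants, the mean inputs and mean weighted errors are $\mathcal Uv$ and $\mathcal Hv$, where

$$\mathcal U=\sum_k\Pi_k\otimes U_k,\qquad\mathcal H=\sum_k\Pi_k\otimes H_k.$$

The diagonal blocks of these matrices are $\bar U$ and $\bar H$. Changing $v^i$ is a unilateral deviation, so at equilibrium

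$$\bar U^\top R(\mathcal Uv)^i+\bar H^\top(\mathcal Hv)^i+(\mathcal U^\top\mu)^i=\text{const}.$$

Stacking gives $(\sum_k\Pi_k\otimes E_k)v+\mathcal U^\top\mu=\text{const}$, which yields the formula for $Z$. ∎

### B. Proof of Lemma 3: box constraints, and graphs that are not walk-regular

Noise does not affect $Z$, so we omit it. We use two elementary facts.

- A real $2\times2$ matrix with zero second row and nonzero $(1,2)$ entry is a seed.
- Let $\Lambda$ be symmetric positive semidefinite with kernel spanned by $\mathbf 1$, and let $\Delta$ be positive diagonal. Then $\Delta\Lambda$ is similar to $\Delta^{1/2}\Lambda\Delta^{1/2}$. Hence $(I+\omega\Delta\Lambda)^{-1}$ exists for $\omega>0$ and tends to $\mathbf 1\alpha^\top$ as $\omega\to\infty$, where $\alpha$ is the probability vector proportional to $\Delta^{-1}\mathbf 1$.

Take such a $\Lambda$, and let $\Delta$ be its diagonal. Consider scalar robots with $x_2=u_0+u_1\in\mathbb R^N$ and priced costs

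$$\tfrac r2(u^i_0)^2+\tfrac12(u^i_1)^2+\tfrac\omega2\big((\Lambda x_2)^i\big)^2+\mu_0^\top u_0+\mu_1^\top u_1,\qquad r>0.$$

For $\Lambda=\Gamma$, this is a model with $T=2$.

The last step gives $x_2=(I+\omega\Delta\Lambda)^{-1}(u_0-\mu_1)$. Since $\Lambda(I+\omega\Delta\Lambda)^{-1}=O(1/\omega)$, the terminal cost vanishes as $\omega\to\infty$. In the limit,

$$u_1=-u_0+\mathbf 1\alpha^\top(u_0-\mu_1), \tag{14}$$

and the first-step conditions are

$$(rI+\Psi)u_0=\mu_1-\mu_0-(\mathbf 1-\alpha)\alpha^\top\mu_1-\alpha\mathbf 1^\top\mu_1, \tag{15}$$

where

$$\Psi=\operatorname{diag}\big((1-\alpha_i)/\alpha_i\big)\,\big(\operatorname{diag}\alpha-\alpha\alpha^\top\big).$$

The second fact applies to $\Psi$. So $rI+\Psi$ is invertible, and $r(rI+\Psi)^{-1}\to\mathbf 1\beta^\top$ as $r\to0$, for a positive probability vector $\beta$.

For fixed $r$, the game is thus well posed when $\omega$ is large, and its response converges to that of (14), (15). Seeds form an open set, so it suffices to find one in this limit.

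*Box constraints.* Take $\Lambda=\Gamma$. Equations (14) and (15) give, as $r\to0$,

$$rZ_{e_i}\to\begin{bmatrix}\beta_i&\theta_i\\0&0\end{bmatrix},\qquad\theta_i=(1-\beta^\top\alpha)\alpha_i+\beta^\top\alpha-\beta_i.$$

Since $\sum_i\theta_i=(N-1)\beta^\top\alpha>0$, some $i$ yields a seed.

*Collision constraints.* Let $a=e_i-e_j$, $\mu_0=(s+s')a$ and $\mu_1=s'a$. This corresponds to $V=\begin{bmatrix}1&1\\0&1\end{bmatrix}$. By (14), $a^\top(u_0+u_1)=0$. By (15), as $r\to\infty$,

$$rV^\top Z_aV\to\begin{bmatrix}2&-(\alpha_i-\alpha_j)^2\\0&0\end{bmatrix}.$$

So some pair yields a seed whenever $\Lambda$ has a nonconstant diagonal. If $\Gamma$ has one, take $\Lambda=\Gamma$.

Suppose instead that $\Gamma$ has constant diagonal $\delta$ but is not walk-regular. The functions $\tau\mapsto\sigma_k/(1+\tau\sigma_k)$, $k\ge1$, are linearly independent. Hence $\Lambda=\Gamma(I+\tau\Gamma)^{-1}$ has a nonconstant diagonal for some $\tau>0$.

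To realize this $\Lambda$, use an unpriced third step $x_3=x_2+u_2$, with $Q_2=0$, $Q_3=\omega/(1+\delta\tau)$ and $R_2=Q_3\delta/\tau$. Its unique equilibrium is $u_2=-\tau\Lambda x_2$. The value to robot $i$ is $\frac\omega2((\Lambda x_2)^i)^2$, as required. ∎

### C. Proof of Lemma 3: walk-regular graphs that are not uniform

Here $\Gamma$ has at least two distinct positive eigenvalues. We first build a continuation game whose values contain a Jordan block. We then amplify its effect using the unboundedness of triangular truncation [15].

*Step 1: Attainable values.* Call a family $(G_k)_{k\ge1}$ *attainable* if some well-posed unpriced model has initial values $\frac12\|(\mathcal Gx)^i\|^2$, where $\mathcal G=\sum_{k\ge1}\Pi_k\otimes G_k$. By appending that model, we may use these values as terminal costs.

The family $G_k=\sigma_kI$ is attainable. Attainability is preserved by direct sums. It is also preserved by $G_k\mapsto OG_kA$ with $O$ orthogonal, since $O$ does not change the norm and $A$ can be applied in an uncontrolled step.

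For a $2\times2$ matrix $\Xi$ with no negative real eigenvalue, define

$$G_k(\Xi)=(\sigma_k^{-1}I+\Xi)^{-1},\qquad\psi(\Xi)=\sum_{k\ge1}p_kG_k(\Xi).$$

We use $\psi$ for the corresponding scalar function too. Call $\Xi$ attainable if $(G_k(\Xi))$ is. Thus $\Xi=0$ is attainable.

Suppose $\Xi$ is attainable, $\psi(\Xi)$ is invertible, and $S$ is symmetric positive semidefinite. We claim that

$$\Xi'=(I+S)^{1/2}\big(\Xi+\psi(\Xi)^{-1}S\big)(I+S)^{-1/2} \tag{16}$$

is attainable, provided it has no negative real eigenvalue.

To see this, prepend a step $x\mapsto x^+$ with $A=R=I$ and $B=\psi(\Xi)^{-1}S^{1/2}$. Put $z=\mathcal Gx^+$. The diagonal blocks of $\mathcal G$ equal $\psi(\Xi)$, so the first-order conditions read $u^i=-S^{1/2}z^i$. On eigenspace $0$ they give $u=0$. On eigenspace $k\ge1$ they have the unique solution

$$z=\big(\sigma_k^{-1}I+\Xi+\psi(\Xi)^{-1}S\big)^{-1}x.$$

The value is $\frac12\|(I+S)^{1/2}z^i\|^2$. Right multiplication by $(I+S)^{-1/2}$ gives $G_k(\Xi')$, which proves the claim.

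*Step 2: A Jordan block.* We apply (16) three times, with $\varepsilon>0$ small.

First, $S=\psi(0)\operatorname{diag}(0,\varepsilon)$ takes $0$ to $\Xi_1=\operatorname{diag}(0,\varepsilon)$.

Second, $S=\varepsilon\mathbf 1\mathbf 1^\top$ takes $\Xi_1$ to some $\Xi_2=O(\varepsilon)$. This matrix is symmetric exactly when $(I+S)(\Xi_1+\psi(\Xi_1)^{-1}S)$ is. That holds exactly when $S$ commutes with $\psi(\Xi_1)^{-1}-\Xi_1$, which would require $1/\psi(\varepsilon)-\varepsilon=1/\psi(0)$. But the derivative of $1/\psi(s)-s$ at zero is

$$\frac{\sum_kp_k\sigma_k^2}{(\sum_kp_k\sigma_k)^2}-1>0.$$

So $\Xi_2$ is not symmetric.

Third, let $f(s)=\psi(s)(1-s)$. By the Cayley–Hamilton theorem, $f(\Xi_2)=b_0I+b_1\Xi_2$, where $b_1$ is the divided difference of $f$ at the eigenvalues of $\Xi_2$. As $\varepsilon\to0$, we have $b_1\to f'(0)<0$. So $f(\Xi_2)$ is not symmetric. Put $\mathcal N=e_1e_2^\top$ and

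$$\nu_0=\frac{f(\Xi_2)_{21}-f(\Xi_2)_{12}}{\psi(\Xi_2)_{11}}\ne0,\qquad S=f(\Xi_2)+\nu_0\psi(\Xi_2)\mathcal N.$$

This $S$ is symmetric and tends to $\psi(0)I\succ0$. Moreover, $\Xi_2+\psi(\Xi_2)^{-1}S=I+\nu_0\mathcal N$. After (16) and an orthogonal change of basis, $I+\nu\mathcal N$ is attainable for some $\nu\ne0$, which we now fix.

From here on, sums run over $k\ge1$. Put

$$c_k=\frac{\sigma_k}{1+\sigma_k},\qquad\bar c=\sum_kp_kc_k,\qquad\kappa=\frac1{\bar c}\sum_kp_kc_k^2,\qquad r_k=\nu(\kappa-c_k).$$

Then $\sum_kp_kc_kr_k=0$, and

$$G_k(I+\nu\mathcal N)\,(I+\nu\kappa\mathcal N)=c_k(I+r_k\mathcal N).$$

Take $d$ copies, group the coordinates, and conjugate by $\operatorname{diag}(I,J)$, where $J$ is any orthogonal $d\times d$ matrix. We obtain the attainable family

$$G_k=c_k\begin{bmatrix}I&r_kJ\\0&I\end{bmatrix},\qquad\sum_kp_kG_k=\bar cI. \tag{17}$$

*Step 3: The priced phase.* Precede the terminal costs (17) by $d$ steps. In each step, a robot chooses two scalar inputs and appends one to each of two lists. These lists form its state, padded with zeros to a fixed dimension. There is no running state cost, and $R_t=\varrho I$. Only these inputs are priced.

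We evaluate (7) at $\varrho=0$. Let $G_k^{(t)}$ be (17) with $J$ replaced by its leading $t\times t$ block. We claim that $P_{kl,t}=(G_k^{(t)})^\top G_l^{(t)}$, which holds at $t=d$.

If it holds at $t$, then $\bar P_{k,t}=\bar cG_k^{(t)}$. The matrix to be inverted at the preceding step is $\bar cc_k(I+r_kJ_{tt}\mathcal N)$, which is nonsingular. The resulting feedback annihilates the two newest coordinates of $G_k^{(t)}x_t$. In particular, it sets the second new input to zero. The remaining coordinates therefore equal $G_k^{(t-1)}x_{t-1}$, which proves the claim.

Let $L$ be the strictly lower triangular part of $J$. Ordering the inputs by list, this feedback gives

$$U_k=\begin{bmatrix}I&-r_kL\\0&I\end{bmatrix},\qquad H_k=G_kU_k,\qquad\bar H=\bar cI.$$

Thus $E_k=\bar cG_kU_k$ is invertible, and $U_kE_k^{-1}U_k^\top=\bar c^{-1}G_k^{-1}U_k^\top$.

For fixed $d$ and $J$, continuity shows that Lemma 2 applies for small $\varrho>0$. A collision pattern $a$ has $\Pi_0a=0$. So, as $\varrho\to0$, the response on the priced inputs tends to

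$$X_a=\begin{bmatrix}s_0I+s_2JL^\top&-s_1J\\-s_1L^\top&s_0I\end{bmatrix},\qquad s_n=\sum_k\frac{\|\Pi_ka\|^2\,r_k^n}{\bar c\,c_k}.$$

The numbers $s_0>0$, $s_1$ and $s_2$ do not depend on $d$ or $J$.

*Step 4: A seed.* We have $\sum_{i<j}\|\Pi_k(e_i-e_j)\|^2=N^2p_k$. Using $\sum_kp_kc_kr_k=0$, the sum of $s_1$ over all pairs is

$$\frac{N^2}{\bar c}\sum_k\frac{p_kr_k}{c_k}=\frac{N^2\nu}{\bar c}\sum_kp_kc_k(\kappa-c_k)(c_k^{-2}-\kappa^{-2}).$$

Each summand on the right is nonnegative. At least one is positive, because the $c_k$ are not all equal. So we can fix a pair with $s_1\ne0$. Then $X_a$ is not symmetric, since $J\ne L$.

Choose a real unit vector $z$ with $\|L^\top z\|=\|L\|$. At the vector $\big(z,\frac{s_1}{2s_0}L^\top z\big)$, the quadratic form of $X_a$ is at most

$$s_0+\Big|s_2-\frac{s_1^2}{2s_0}\Big|\,\|L\|-\frac{s_1^2}{4s_0}\|L\|^2. \tag{18}$$

It remains to make $\|L\|$ large. By Hilbert's inequality, the $d\times d$ matrix with entries $1/(\pi(t-s))$ for $t\neq s$ and zero diagonal has norm at most one. Testing on $\mathbf 1$ shows that its strictly lower triangular part has norm at least $(\ln d-1)/\pi$.

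Every real contraction is a convex combination of orthogonal matrices. Hence some orthogonal $J$ has $\|L\|\ge(\ln d-1)/\pi$. For large $d$, (18) is negative, so $X_a$ is a seed. Taking $\varrho>0$ small enough gives a seed in $\mathcal X_a$. ∎
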